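\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\title{Asynchronous Belief Propagation for Clock Skew and Offset Estimation:
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Wu proposed a belief propagation algorithm that estimates all clock skews and
offsets in a sensor network. Their main result states that, for every topology and every
totally asynchronous schedule, the belief covariances converge and the belief means
converge to the centralized estimate. We give a short proof of the first assertion in
full generality. The second cannot be proved at full strength, because it is false.
On an eight-node unit disk network with equal noise variances, the synchronous belief
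means are unbounded with positive probability, and this probability is arbitrarily close
to one for suitable exchange times and small delays. We then give a short proof of the
second assertion, still for every topology and schedule, under an explicit condition on
the time stamps. If all links exchange time stamps periodically over a common interval,
the condition holds almost surely once the number of rounds is large enough.
\end{abstract}

\begin{IEEEkeywords}
Clock synchronization, Gaussian belief propagation, totally asynchronous iteration,
counterexample.
\end{IEEEkeywords}

\section{Introduction}

The nodes of a wireless sensor network can compare clocks only with their radio
neighbors. Recovering all skews and offsets from these comparisons is a sparse
least-squares problem, and Gaussian belief propagation (BP) is a natural distributed
method for it. Du and Wu \cite{DW} derived such an algorithm and allowed nodes to work
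at different rates with outdated messages. They stated that its belief covariances
\cite[Theorem 1]{DW} and belief means \cite[Theorem 2]{DW} converge on every connected
network.

Other convergence results fall into two classes. The first concerns scalar unknowns,
as when only offsets are estimated \cite{LW}. Here walk-summability \cite{MJW}, or a
convex pairwise decomposition \cite{MVR}, guarantees convergence, and least-squares
problems with pairwise measurements are covered \cite{YZF}. Outside this class the means
may diverge although the variances converge; see \cite{Wat} for a recent example.

The second class concerns vector unknowns. For these, convergence of the covariances is
well understood \cite{EWS,DMW,DMW2,MSFS}. For the means, \cite{DMW,DMW2,MSFS} give
spectral criteria in terms of the limiting covariances, which do not say whether the clock
model always satisfies them. A sufficient condition in terms of norms of blocks appears in
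\cite[Theorem 3.2]{Fan} for a related message passing scheme. Yang, Zhang and Fu
\cite{YZF} conjecture that their scalar result, for a differently initialized iteration,
extends to vectors. We know of neither a valid proof nor an earlier refutation of
\cite[Theorem 2]{DW}.

Our aim was a simpler proof of the main result of \cite{DW}. The outcome is as follows.
1) Convergence of the covariances is proved with no added hypothesis (Theorem 1).
2) Convergence of the means to the centralized estimate is proved under an added
condition that can be read off the data (Theorem 2). The proof rests on one inequality
and needs no computation trees, walk sums or eigenvector expansions.
3) On every topology, the condition holds when the links follow approximately the same
timetable (Theorem 3).
4) Without an added condition the statement is false, even for synchronous updates
(Theorem 4). We therefore fall short of the statement in \cite{DW}, necessarily.

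Several ingredients are borrowed, although all are proved here. Monotonicity of the
covariance update is used in \cite{DW,MVR}. The scaling argument in Lemma 1 follows
\cite{DMW}, where all priors are proper. The plan of following monotone convergence by a
contraction in a weighted maximum norm is that of \cite{BT,MVR}. The condition of
Theorem 2 is a block form of walk-summability, as in \cite{Fan}. Exactness of the means at
a fixed point is due to Weiss and Freeman \cite{WF}. The counterexample imports into the
clock model the known instability of Gaussian BP with factors of three or more variables
(see \cite{Mal}), and the Appendix uses the standard invariant cone argument of
hyperbolic dynamics.

Sections \ref{s:model} and \ref{s:alg} recall the model and the algorithm.
Section \ref{s:conv} contains the convergence proofs, Section \ref{s:div} gives the
counterexample, and Section \ref{s:end} concludes.

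\textit{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm and $\rho(\cdot)$ is the
spectral radius. The relations $\succeq$ and $\succ$ are the semidefinite and definite
orders. They apply componentwise to families of matrices.

\section{System Model}\label{s:model}

The network is a connected graph on $\{1,\dots,M\}$ with link set $\mathcal E$, and
$\I(i)$ is the set of neighbors of $i$. At real time $t$ the clock of node $i$ reads
$\alpha_it+\theta_i$. The unknown at node $i$ is
$\bm\beta_i=[1/\alpha_i,\ \theta_i/\alpha_i]^T$. Node $1$ is the reference, with
$\bm\beta_1=[1,0]^T$.

Each link $\{i,j\}$ carries $N\ge2$ rounds, each made of a request and a reply. The two
packets of a round have the same fixed delay, plus random delays $\nu$ and $\nu'$.
All random delays are independent centered Gaussians, with variance $\sigma_k^2>0$ when
node $k$ is the receiver. Let $a_{i,j,n}$ be the average of the two clock readings that
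node $i$ takes in round $n$ with node $j$. We call it a \emph{mid-stamp}, and write
$a_{i,j,n}=\alpha_it_{i,j,n}+\theta_i$. If $i$ sends the request, then
\begin{equation}\label{mid}
t_{j,i,n}=T+\nu,\qquad t_{i,j,n}=T+(\nu+\nu')/2,
\end{equation}
where $T$ is the sum of the sending time, the fixed delay and half the time that $j$
waits before replying.

Put $\sigma_{i,j}^2=\sigma_i^2+\sigma_j^2$. Let $\bm A_{i,j}$ be the $N\times2$ matrix
with rows $\pm(2/\sigma_{i,j})[a_{i,j,n},\,-1]$, the minus sign being taken when $i$ sends
the requests. These are the matrices of \cite[(4)]{DW} divided by $\sigma_{i,j}$.
As in \cite{DW} they are assumed to have full column rank, which holds almost surely.

Node $i\ne1$ has a Gaussian prior with precision $\bm\Lambda_i$ and information vector
$\bm b_i$. Both are zero for a non-informative prior. The posterior used in \cite{DW} is
proportional to $e^{-\Phi/2}$, where
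\begin{equation}\label{Phi}
\Phi=\sum_{i\ne1}\big(\bm\beta_i^T\bm\Lambda_i\bm\beta_i-2\bm b_i^T\bm\beta_i\big)
+\sum_{\{i,j\}\in\mathcal E}\|\bm A_{i,j}\bm\beta_i+\bm A_{j,i}\bm\beta_j\|^2 .
\end{equation}
By connectivity and full column rank, $\Phi$ is strictly convex in
$\bm\beta_2,\dots,\bm\beta_M$. Its minimizer $\hat{\bm\beta}$, the posterior mean, is the
\emph{centralized estimate}. For adjacent $i$ and $j$ we write
\[
\bm U_{j\to i}=\bm A_{i,j}^T\bm A_{i,j},\qquad
\bm H_{i,j}=\bm A_{i,j}^T\bm A_{j,i},\qquad
\bm H_{i,i}=\bm\Lambda_i+\sum_{k\in\I(i)}\bm U_{k\to i}.
\]
Note that $\bm H_{i,j}\neq\bm0$, since its $(2,2)$ entry is $-4N/\sigma_{i,j}^2$.

\section{Asynchronous Distributed Estimation}\label{s:alg}

\subsection{BP Framework}

An \emph{arc} $j\to i$ is an ordered pair of neighbors with $i\ne1$. It is \emph{inner}
if also $j\neq1$. We identify a Gaussian message with $-2$ times its logarithm, which up
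to an additive constant is a quadratic
$m_{j\to i}(\bm x)=\bm x^T\bm J_{j\to i}\bm x-2\bm h_{j\to i}^T\bm x$.

The reference sends $\|\bm A_{i,1}\bm x+\bm A_{1,i}\bm\beta_1\|^2$, whose precision is
$\bm U_{1\to i}$. On an inner arc, node $j$ first forms the \emph{cavity function}
$\bm y^T\bm S_{j\to i}\bm y-2\bm s_{j\to i}^T\bm y$, where
\begin{equation}\label{cav}
\bm S_{j\to i}=\bm\Lambda_j+\sum_{k\in\I(j)\setminus i}\bm J_{k\to j},\qquad
\bm s_{j\to i}=\bm b_j+\sum_{k\in\I(j)\setminus i}\bm h_{k\to j}.
\end{equation}
Integrating out a Gaussian variable amounts to minimizing the exponent, so the new
message is
\begin{equation}\label{min}
m_{j\to i}(\bm x)=\min_{\bm y}\big\{\bm y^T\bm S_{j\to i}\bm y-2\bm s_{j\to i}^T\bm y
+\|\bm A_{i,j}\bm x+\bm A_{j,i}\bm y\|^2\big\}.
\end{equation}
With $\bm G_{j\to i}=-\bm H_{i,j}(\bm S_{j\to i}+\bm U_{i\to j})^{-1}$, this reads
\begin{equation}\label{upd}
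\bm J_{j\to i}=\bm U_{j\to i}+\bm G_{j\to i}\bm H_{j,i},\qquad
\bm h_{j\to i}=\bm G_{j\to i}\bm s_{j\to i}.
\end{equation}
When $\bm S_{j\to i}\succ\bm0$, the matrix inversion lemma gives the form used in
\cite{DW}:\footnote{The mean update is printed in \cite{DW} with the opposite sign,
which corresponds to giving $\bm A_{i,j}$ and $\bm A_{j,i}$ the same sign. We follow the
measurement equation \cite[(4)]{DW}. For singular $\bm S_{j\to i}$, the update
(\ref{upd}) is the limit as the prior variance tends to infinity.}
\begin{equation}\label{wood}
\bm J_{j\to i}=\bm A_{i,j}^T
\big(\bm I_N+\bm A_{j,i}\bm S_{j\to i}^{-1}\bm A_{j,i}^T\big)^{-1}\bm A_{i,j}.
\end{equation}

\subsection{Asynchronous Message Update}

All messages are zero at time $0$. Node $j$ recomputes its outgoing messages at the times
$l$ in an infinite set $\mathcal L_j$ and keeps them unchanged otherwise. The message from
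$k$ that is available to $j$ at time $l$ is that of time $\tau_j^k(l-1)\le l-1$, where
$\tau_j^k(l)\to\infty$ as $l\to\infty$. Such a schedule is \emph{totally asynchronous}.
It is \emph{synchronous} if every node updates at every $l\ge1$ and
$\tau_j^k(l)=l$. The belief of node $i\neq1$ has covariance and mean
\begin{equation}\label{bel}
\bm P_i^{(l)}=\Big(\bm\Lambda_i+\sum_{j\in\I(i)}\bm J_{j\to i}\Big)^{-1},\qquad
\bm\mu_i^{(l)}=\bm P_i^{(l)}\Big(\bm b_i+\sum_{j\in\I(i)}\bm h_{j\to i}\Big),
\end{equation}
computed from the messages available at time $l$.

\section{Asynchronous BP Convergence Analysis}\label{s:conv}

The precisions do not depend on the vectors $\bm h_{j\to i}$, so we treat them first.
For a family $\bm J=(\bm J_{j\to i})\succeq\bm0$, let $\F(\bm J)$ be the result of updating
all arcs at once, and let $\bm U=(\bm U_{j\to i})$. The map $\F$ is continuous by
(\ref{upd}). By (\ref{min}) with $\bm s_{j\to i}=\bm0$, it is order preserving and
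satisfies $\bm0\preceq\F(\bm J)\preceq\bm U$ (take $\bm y=\bm0$ for the upper bound).
Hence $\F^n(\bm0)$ increases to a fixed point $\bm J^*$, and $\F^n(\bm U)$ decreases to
a fixed point $\bm J'\succeq\bm J^*$. Stars and primes mark quantities evaluated at these
fixed points, and $d(i)$ is the number of hops from $i$ to node $1$.

\textbf{Lemma 1.} The two fixed points have the following properties.

\noindent Property i): $\bm J^*_{j\to i}\succ\bm0$ whenever $d(j)\le d(i)$.

\noindent Property ii): $\bm J'=\bm J^*$.

\noindent\textit{Proof}: For i), use induction on $d(j)$. The case $j=1$ is clear.
Otherwise $j$ has a neighbor $k$ with $d(k)=d(j)-1$, and $k\ne i$. Then
$\bm S^*_{j\to i}\succeq\bm J^*_{k\to j}\succ\bm0$, and (\ref{wood}) applies.

For ii), call an inner arc $j\to i$ singular if $\bm S^*_{j\to i}$ is singular. In that
case each $\bm J^*_{k\to j}$ in (\ref{cav}) is singular. So $d(k)>d(j)$ by i), and
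$k\to j$ is a singular arc by (\ref{wood}). Downward induction on $d(j)$ shows that
$\bm S'=\bm S^*$ and $\bm J'=\bm J^*$ on singular arcs.

There is therefore a least $\lambda\ge1$ with $\bm S'\preceq\lambda\bm S^*$ on all inner
arcs. Suppose $\lambda>1$. For $\bm X\succeq\bm0$ we have
$(\bm I+\bm X/\lambda)^{-1}\prec\lambda(\bm I+\bm X)^{-1}$. Apply this in (\ref{wood})
with $\bm X=\bm A_{j,i}(\bm S^*_{j\to i})^{-1}\bm A_{j,i}^T$. It gives
$\lambda'\in[1,\lambda)$ with $\bm J'\preceq\lambda'\bm J^*$ on all nonsingular inner
arcs, and on the other arcs $\bm J'=\bm J^*$. Then $\bm S'\preceq\lambda'\bm S^*$ by
(\ref{cav}), a contradiction. So $\lambda=1$, and ii) follows. \QEDA

\textbf{Theorem 1.} For every topology and every totally asynchronous schedule,
$\bm J^{(l)}\to\bm J^*$, and each $\bm P_i^{(l)}$, $i\ne1$, converges to a positive
definite matrix.

\noindent\textit{Proof}: Induction on $l$ gives $\bm0\preceq\bm J^{(l)}\preceq\bm J^*$.
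Suppose that $\bm J^{(l)}\succeq\F^n(\bm0)$ for all large $l$. Then all sufficiently late
updates use only messages that obey this bound, and every node makes such an update. So
$\bm J^{(l)}\succeq\F^{n+1}(\bm0)$ for all large $l$. Hence $\bm J^{(l)}\to\bm J^*$.
By Property i), the matrix inverted in (\ref{bel}) has a positive definite limit. \QEDA

We turn to the means. Define a symmetric matrix $\bm R$, indexed by $2,\dots,M$, by
\[
R_{i,j}=\big\|\bm H_{i,i}^{-1/2}\bm H_{i,j}\bm H_{j,j}^{-1/2}\big\|
\quad\text{if }\{i,j\}\in\mathcal E,\qquad R_{i,j}=0\quad\text{otherwise}.
\]
For a link, $R_{i,j}$ is the maximum of $\bm x^T\bm H_{i,j}\bm y$ subject to
$\bm x^T\bm H_{i,i}\bm x=\bm y^T\bm H_{j,j}\bm y=1$. So $\bm R$ is unchanged by an
invertible linear change of variables at each node. By (\ref{min}), the algorithm commutes
with such changes.

\textbf{Theorem 2.} If $\rho(\bm R)<1$, then $\bm\mu_i^{(l)}\to\hat{\bm\beta}_i$ for all
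$i\ne1$, under every totally asynchronous schedule.

\noindent\textit{Proof}: Change variables so that $\bm H_{i,i}=\bm I_2$ for all $i\neq1$.
The vector $\bm w=\sum_{n\ge0}\bm R^n\bm1$ is positive and satisfies
$w_j=1+\sum_kR_{j,k}w_k$. On inner arcs define
\[
\omega_{j\to i}(\bm J)=R_{i,j}w_j-\|\bm U_{j\to i}-\bm J_{j\to i}\|\,w_i .
\]
From now on, sums over $k$ run through $\I(j)\setminus\{1,i\}$.

\emph{The key inequality.} Suppose that $\bm J\succeq\bm0$ agrees with $\bm U$ on the arcs
leaving node $1$, and that $\omega(\bm J)\ge0$ on all inner arcs. Fix an inner arc
$j\to i$ and put $\kappa=1-\sum_k\|\bm U_{k\to j}-\bm J_{k\to j}\|$. The equation for
$w_j$ gives
\[
\kappa w_j-R_{i,j}w_i=1+\sum_k\omega_{k\to j}(\bm J),
\]
so $\kappa>0$. Since
$\bm S_{j\to i}+\bm U_{i\to j}=\bm I_2-\sum_k(\bm U_{k\to j}-\bm J_{k\to j})
\succeq\kappa\bm I_2$, we have $R_{i,j}\ge\kappa\|\bm G_{j\to i}\|$. By (\ref{upd}) we also
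have $\|\bm U_{j\to i}-\F(\bm J)_{j\to i}\|\le\|\bm G_{j\to i}\|R_{i,j}$. These three facts
give
\begin{equation}\label{key}
\omega_{j\to i}(\F(\bm J))\ \ge\ \|\bm G_{j\to i}\|
\Big(1+\sum_k\omega_{k\to j}(\bm J)\Big).
\end{equation}
As $\omega(\bm U)\ge0$, it follows that $\omega(\F^n(\bm U))\ge0$ for all $n$.
By Property ii), $\omega^*=\omega(\bm J^*)\ge0$. Now apply (\ref{key}) at $\bm J^*$.
Because $\bm G^*_{j\to i}\ne\bm0$, we obtain $\omega^*>0$ and, for some $\xi<1$,
\begin{equation}\label{contr}
\|\bm G^*_{j\to i}\|\sum_k\omega^*_{k\to j}<\xi\,\omega^*_{j\to i}
\qquad\text{on every inner arc.}
\end{equation}

\emph{Convergence.} Fix the reference messages at their final values. By (\ref{contr}),
the affine map $\bm h\mapsto(\bm G^*_{j\to i}\bm s_{j\to i})$ on inner arcs is a
contraction for the norm $\max\|\bm h_{j\to i}\|/\omega^*_{j\to i}$. Let $\bm h^*$ be its
fixed point and let $e_l$ be the norm of $\bm h^{(l)}-\bm h^*$. A late update of the actual
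algorithm satisfies
\[
\bm h_{j\to i}-\bm h^*_{j\to i}
=\bm G_{j\to i}\sum_k(\bm h_{k\to j}-\bm h^*_{k\to j})
+(\bm G_{j\to i}-\bm G^*_{j\to i})\bm s^*_{j\to i},
\]
and $\bm G_{j\to i}\to\bm G^*_{j\to i}$ by Theorem 1. Hence
$e_l\le\xi\max_{\psi(l)\le t<l}e_t+o(1)$ for some $\psi(l)\to\infty$. This shows first that
$e_l$ is bounded, and then that $\limsup e_l\le\xi\limsup e_l$. So $e_l\to0$, and each
$\bm\mu_i^{(l)}$ tends to the minimizer $\bm\mu_i$ of the limiting belief function, which
is the prior term of node $i$ plus its incoming messages.

\emph{The limit.} For a link with $i,j\ne1$, add to
$\|\bm A_{i,j}\bm x+\bm A_{j,i}\bm y\|^2$ the limiting cavity functions of $i\to j$ at
$\bm x$ and of $j\to i$ at $\bm y$. By (\ref{min}), minimizing this sum over either
variable leaves the belief function of the other. So its minimizer is
$(\bm\mu_i,\bm\mu_j)$. At that point the $\bm x$-gradient of the link term equals
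$\nabla m^*_{j\to i}(\bm\mu_i)$, because each cancels the gradient of the same cavity
function. For $j=1$ this equality holds by definition, with $\bm\mu_1=\bm\beta_1$.
Summing over $j\in\I(i)$ shows that $\nabla_{\bm\beta_i}\Phi(\bm\mu)$ is the gradient of the
belief function of $i$ at $\bm\mu_i$, which is zero. Thus $\bm\mu=\hat{\bm\beta}$. \QEDA

The next result shows that the hypothesis excludes no topology. Let
$W_i=\sum_{j\in\I(i)}\sigma_{i,j}^{-2}$. Let $\bm R_0$, indexed by $2,\dots,M$, have entries
$\sigma_{i,j}^{-2}/\sqrt{W_iW_j}$ on links and zero elsewhere. Given nominal times
$t_1,\dots,t_N$, not all equal, with average $\bar t$, put
\[
v^2=\sum_n(t_n-\bar t)^2,\qquad
\varepsilon=\frac1v\max_{i,\ j\in\I(i)}\Big(\sum_n(t_{i,j,n}-t_n)^2\Big)^{1/2}.
\]

\textbf{Theorem 3.} For every topology and all priors, $\rho(\bm R_0)<1$, and
\begin{equation}\label{tt}
\rho(\bm R)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\rho(\bm R_0)
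\qquad\text{if }\varepsilon<1.
\end{equation}
In particular, suppose that every link starts round $n$ at time $n\Delta+O(1)$, where
$\Delta>0$, and that the waiting times before replies are bounded. Then almost surely, for
all sufficiently large $N$, the belief means converge to the centralized estimate under
every totally asynchronous schedule.

\noindent\textit{Proof}: Let $\bm x=(x_2,\dots,x_M)\ne\bm0$ and $x_1=0$. By connectivity,
\[
\|\bm x\|^2-|\bm x^T\bm R_0\bm x|\ge\sum_{\{i,j\}\in\mathcal E}\sigma_{i,j}^{-2}
\Big(\frac{|x_i|}{\sqrt{W_i}}-\frac{|x_j|}{\sqrt{W_j}}\Big)^2>0,
\]
so $\rho(\bm R_0)<1$. There is an invertible $\bm T_i$ with
$2[\alpha_it+\theta_i,\,-1]=[(t-\bar t)/v,\ N^{-1/2}]\,\bm T_i$ for all $t$. In the
variables $\bm T_i\bm\beta_i$ we have $\bm A_{i,j}=\pm(\bm Z+\bm E_{i,j})/\sigma_{i,j}$.
Here $\bm Z$ has rows $[(t_n-\bar t)/v,\ N^{-1/2}]$, so its columns are orthonormal, and
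$\|\bm E_{i,j}\|\le\varepsilon$. Therefore
$\bm H_{i,i}\succeq(1-\varepsilon)^2W_i\bm I_2$ and
$\|\bm H_{i,j}\|\le(1+\varepsilon)^2\sigma_{i,j}^{-2}$. This bounds the nonnegative matrix
$\bm R$ entrywise and proves (\ref{tt}).

Finally take $t_n=n\Delta$, so that $v^2=\Delta^2N(N^2-1)/12$. By (\ref{mid}) and the
strong law of large numbers, $\sum_n(t_{i,j,n}-t_n)^2=O(N)$ almost surely. Hence
$\varepsilon=O(1/N)$, and Theorem 2 applies for all large $N$. \QEDA

\section{A Divergent Network}\label{s:div}

The proof of \cite[Theorem 2]{DW} writes the limiting mean update as a matrix $\bm Q$ and
concludes that $\rho(|\bm Q|)<1$. The only property of $\bm Q$ used in that step is that it
leaves some coordinates constant. This does not suffice, as $\mathrm{diag}(1,2)$ shows.
We now show that the gap cannot be filled.

Take $M=8$. The \emph{hubs} $2,3,4$ are adjacent to one another, to the reference, and to
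the \emph{outer nodes} $5,6,7,8$. There are no other links. This graph arises with radio
range $1$ if nodes $1,5,6,7,8$ form a regular pentagon of circumradius $0.9$ and the hubs
lie within $0.05$ of its center.

\textbf{Theorem 4.} On this network let $N=5$, let all $\sigma_i$ be equal, let the priors
of nodes $2,\dots,8$ be non-informative, and use the synchronous schedule. For any clocks,
sending times, fixed delays and waiting times, the belief means are unbounded with
positive probability. These parameters and the noise variance can be chosen to make the
probability arbitrarily close to one.

The mechanism is as follows. Three values of an affine clock correction satisfy one linear
relation. An outer node that meets the three hubs at three different times therefore acts
as a factor joining three scalar unknowns, and it returns their common error multiplied
by $-2$. We first compute this exactly for limiting data.

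Let $(c_2,c_3,c_4)=(1,-2,1)$, and give each round an \emph{epoch}:
\begin{itemize}
\item between hub $k$ and an outer node, all five rounds have epoch $k$;
\item between two hubs, all five rounds have epoch $0$;
\item between hub $k$ and the reference, $c_k^2$ rounds have epoch $k$ and the other
$5-c_k^2$ have epoch $0$.
\end{itemize}
Write the data as $(D,\bm r)$, where $\bm r\in\mathbb R^{15}$ lists the mid-stamps of the
reference and $D$ lists all others. In $D_0$, let every mid-stamp equal its epoch.
In $\bm r_0$, let the mid-stamp be $0$ at epoch $0$ and $k+1/c_k$ at epoch $k$. We drop the
common factor $2/\sigma_{i,j}$, which does not affect the means. At $D_0$ some
$\bm A_{i,j}$ have rank one, but (\ref{min}) still defines all messages. The Appendix
transfers the computation to data of full rank.

\textbf{Lemma 2.} For the data $(D_0,\bm r_0)$ there is $C>0$ with
$\|\bm h^{(2p+3)}\|\ge C(6/5)^p$ for all large $p$.

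\noindent\textit{Proof}: Put $u_i(t)=[t,\,-1]\bm\beta_i-t$. At hub $k$ use the affine
coordinates $x_k=c_ku_k(k)$ and $z_k=u_k(0)$. At an outer node $o$ put
$y_{o,k}=c_ku_o(k)$. Since $u_o$ is an arbitrary affine function, these three numbers are
subject only to
\[
y_{o,2}+y_{o,3}+y_{o,4}=0.
\]
The terms of (\ref{Phi}) for the links $\{1,k\}$, $\{k,k'\}$ and $\{k,o\}$ are,
respectively,
\[
(x_k-1)^2+(5-c_k^2)z_k^2,\qquad 5(z_k-z_{k'})^2,\qquad \frac5{c_k^2}(x_k-y_{o,k})^2 .
\]
Thus the variables $z_k$ decouple from the rest.

Suppose that the $x_k$-part of the cavity function of every arc $k\to o$ is
$qx_k^2-2\eta x_k$, with $q>0$. Variances add in (\ref{min}), and $\sum_kc_k^2=6$. So the
resulting messages $k\to o$, and the messages $o\to k$ one step later, are
\begin{equation}\label{two}
\frac{(y_{o,k}-\eta/q)^2}{1/q+c_k^2/5}
\qquad\text{and}\qquad
\frac{(x_k+2\eta/q)^2}{2/q+6/5}.
\end{equation}
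The next cavity function has as its $x_k$-part $(x_k-1)^2$ plus three messages of the
second kind. The outer nodes send zero at times $1$ and $2$. By induction, the hubs use a
common pair $(q_p,\eta_p)$ at times $2p+2$ and $2p+3$, where $q_0=\eta_0=1$ and
\begin{equation}\label{rec}
q_{p+1}=1+\frac{15q_p}{10+6q_p},\qquad
\eta_{p+1}=1-g_p\eta_p,\qquad g_p=\frac{15}{5+3q_p}.
\end{equation}
The map $q_p\mapsto q_{p+1}$ is increasing and fixes $5/2$. Hence $1\le q_p\le5/2$ and
$g_p\ge6/5$.

Put $\chi_p=(-1)^p(\eta_p-5/11)$, so that $\chi_0=6/11$. If $\chi_p\ge6/11$, then
$(-1)^p\eta_p>0$, and therefore
\[
\chi_{p+1}=(-1)^p\big(g_p\eta_p-\tfrac6{11}\big)\ge\tfrac65\chi_p .
\]
So $\chi_p\ge\frac6{11}(\frac65)^p$. The second message in (\ref{two}) is sent with
$(q,\eta)=(q_p,\eta_p)$ at time $2p+3$, which proves the lemma. \QEDA

The first values of $\eta_p$ are approximately $1,\,-0.88,\,2.21,\,-1.76,\,3.13$.
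The following lemma, proved in the Appendix, says that this growth survives perturbation
and reaches the beliefs.

\textbf{Lemma 3.} There is an open neighborhood $\mathcal O$ of $D_0$ such that the belief
means are unbounded for the data $(D,\bm r_0)$ whenever $D\in\mathcal O$ has full rank.

\noindent\textit{Proof of Theorem 4}: Fix $D\in\mathcal O$ of full rank. The precisions do
not depend on $\bm r$, and the belief means are linear in $\bm r$. The vectors $\bm r$ for
which the means stay bounded thus form a linear subspace. It does not contain $\bm r_0$, so
it has Lebesgue measure zero.

By (\ref{mid}), $(D,\bm r)$ is a nondegenerate Gaussian vector. By Fubini's theorem, the
means are unbounded with probability at least $\Pr(D\in\mathcal O)$, which is positive.
It tends to one as $(\alpha_i,\theta_i)\to(1,0)$, the sending times tend to their epochs,
and the fixed delays, waiting times and noise variance tend to zero. \QEDA

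\section{Conclusions}\label{s:end}

The belief covariances of the algorithm of Du and Wu always converge, but its belief means
need not. The means can diverge when different links take their time stamps in short
bursts at different times. They converge to the centralized estimate, on every topology
and under every totally asynchronous schedule, when $\rho(\bm R)<1$. This covers long runs
on a common periodic timetable. We do not claim that the condition is necessary. Nor have
we reproved the asymptotic comparison with the Cram\'er--Rao bound in
\cite[Theorem 3]{DW}, which presupposes convergence and then concerns only the centralized
estimator.

\appendix[Proof of Lemma 3]

Throughout, $\bm r=\bm r_0$, and $D$ either equals $D_0$ or has full rank. In both cases
(\ref{min}) shows that $\F$ is order preserving with values between $\bm0$ and $\bm U$.

\emph{Step 1: for fixed $l$, $(\bm J^{(l)},\bm h^{(l)})$ is continuous at $D_0$.}
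The reference messages are clearly continuous. Consider the inner arcs at time $1$, and
then the arcs leaving outer nodes at time $2$. On these, $\bm s_{j\to i}=\bm0$, so
$\bm h_{j\to i}=\bm0$. Taking $\bm y=\bm x$ in (\ref{min}) gives
\[
\bm0\preceq\bm J_{j\to i}\preceq\bm S_{j\to i}
+(\bm A_{i,j}+\bm A_{j,i})^T(\bm A_{i,j}+\bm A_{j,i}),
\]
and the right side tends to zero as $D\to D_0$. In every other update,
$\bm S_{j\to i}\succ\bm0$ at $D_0$. Indeed, a hub holds the positive definite precision
from the reference, and an outer node holds positive multiples of $[k,-1]^T[k,-1]$ for two
different $k$. So (\ref{upd}) is continuous there.\footnote{One may instead read
\cite[Lemma 1]{DW} as prescribing the zero message whenever $\bm S_{j\to i}=\bm0$. This
only replaces the vanishing precisions above by zero, and Theorem 4 holds with the same
proof.}

\emph{Step 2: the late updates are uniformly close to one matrix.}
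At $D_0$, all cavity precisions are positive definite whenever $\bm J\succeq\bm J^{(2)}$.
So $\bm J^*$ and $\bm J'$ are again fixed points, and there are no singular arcs. The
scaling argument for Property ii), which uses no rank assumption, gives $\bm J'=\bm J^*$
at $D_0$. For all $D$ and all $l\ge n$,
\[
\F^n(\bm0)\preceq\bm J^{(l)}\preceq\F^n(\bm U).
\]
For fixed $n$ both bounds are continuous at $D_0$: the lower by Step 1, and the upper
because its cavity precisions at $D_0$ dominate $\bm S^*\succ\bm0$. Choosing first $n$
large and then $D$ near $D_0$, we can thus make $\bm J^{(l)}$ as close as we wish to
$\bm J^*(D_0)$ for all $l\ge n$ at once.

For $l\geq2$ write $\bm h^{(l+1)}=\bm B^{(l)}\bm h^{(l)}$, where $\bm B^{(l)}$ acts by
(\ref{upd}) on inner arcs and as the identity on the others. Let $\bm B$ be the limit of
$\bm B^{(l)}$ at $D_0$. We have shown that, for any operator norm and any $\delta>0$, there
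are $n$ and a neighborhood of $D_0$ on which
\begin{equation}\label{close}
|\bm B^{(l)}-\bm B|\le\delta\qquad\text{for all }l\ge n.
\end{equation}

\emph{Step 3: the messages are unbounded.}
Choose $\zeta\in(1,\sqrt{6/5})$ that is not the modulus of an eigenvalue of $\bm B$. Split
$\bm h=\bm h_++\bm h_-$ along the invariant subspaces belonging to the eigenvalues of
modulus above and below $\zeta$. There are norms on these subspaces, and $\delta>0$, with
\[
|\bm B\bm h_+|\ge(\zeta+2\delta)|\bm h_+|,\qquad
|\bm B\bm h_-|\le(\zeta-2\delta)|\bm h_-|.
\]
Use the norm $|\bm h|=|\bm h_+|+|\bm h_-|$ and this $\delta$ in (\ref{close}), and put
$\phi(\bm h)=|\bm h_+|-|\bm h_-|$. For $l\ge n$,
\begin{equation}\label{cone}
\phi(\bm h^{(l+1)})\ge\phi(\bm B\bm h^{(l)})-\delta|\bm h^{(l)}|
\ge\zeta\,\phi(\bm h^{(l)}).
\end{equation}
Suppose that at $D_0$ we had $\phi(\bm h^{(l)})\le0$ for all $l\ge n$. Then
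$|\bm h^{(l)}|\le2|\bm h^{(l)}_-|$, and so $|\bm h_-^{(l+1)}|\le\zeta|\bm h_-^{(l)}|$.
This gives $|\bm h^{(l)}|=O(\zeta^l)$, contrary to Lemma 2. Hence $\phi(\bm h^{(L)})>0$ at
$D_0$ for some $L\ge n$. By Step 1 the same holds on an open neighborhood $\mathcal O$ of
$D_0$, which we take small enough for (\ref{close}). By (\ref{cone}), $\bm h^{(l)}$ is
unbounded for $D\in\mathcal O$.

\emph{Step 4: the belief means are unbounded.}
Let $D\in\mathcal O$ have full rank, and suppose that the means are bounded. Then
$\sum_{k\in\I(j)}\bm h^{(l)}_{k\to j}$ is bounded for each $j\ne1$, by (\ref{bel}).
On an inner arc, (\ref{upd}) gives
$\bm h^{(l+1)}_{j\to i}=-\bm G^{(l)}_{j\to i}\bm h^{(l)}_{i\to j}+O(1)$, and hence
\[
\bm h^{(l+2)}_{j\to i}
=\bm G^{(l+1)}_{j\to i}\bm G^{(l)}_{i\to j}\,\bm h^{(l)}_{j\to i}+O(1).
\]
By Theorem 1 and (\ref{upd}), the matrix on the right tends to
$(\bm U_{j\to i}-\bm J^*_{j\to i})(\bm U_{j\to i}+\bm S^*_{i\to j})^{-1}$.
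The limiting belief precision $\bm J^*_{j\to i}+\bm S^*_{i\to j}$ is positive definite, so
\[
\bm0\preceq\bm U_{j\to i}-\bm J^*_{j\to i}\prec\bm U_{j\to i}+\bm S^*_{i\to j}.
\]
The limit matrix therefore has its eigenvalues in $[0,1)$ and is a contraction in some
norm. So every $\bm h^{(l)}_{j\to i}$ is bounded, which contradicts Step 3. \QEDA

\end{document}
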